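\documentclass[a4paper,onecolumn]{llncs}
\usepackage{a4wide,amsmath,amssymb}

\newcommand{\srange}[2]{[#1:#2)}
\newcommand{\frange}[2]{[#1:#2]}
\newcommand{\rank}{\mathit{rank}}
\newcommand{\name}{\mathit{name}}
\newcommand{\algo}[2]{\medskip\noindent\textbf{Algorithm #1.} \textit{#2}\par}
\newcommand{\field}[1]{\noindent\textbf{#1:} }
\newcommand{\step}[1]{\smallskip\noindent\textit{#1}\par}

\title{Parallel Suffix Array Construction by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of a theorem of Pace and Tiskin: the suffix array of a string of length $n$ over the alphabet $\{0,\ldots,n-1\}$ can be built deterministically on a $p$-processor BSP machine with $O(\frac{n}{p})$ local computation and communication and $O(\log\log p)$ supersteps. The proof requires $n \geq p^4$, where the original required $n \geq p^{9/2}$. It keeps their accelerated sampling, but does no merging. The rank of a suffix is written as a sum of counts of integer tuples, so that a single routine based on radix sorting serves the whole recursion.
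\end{abstract}

\section{Introduction}
\label{sec:Intro}

The suffix array, due to Manber and Myers \cite{MM}, lists the suffixes of a string in sorted order, and underlies many algorithms for searching and compressing text.

\begin{definition}
Let $x = x[0] \ldots x[m-1]$ be a string with suffixes $s_i = x[i] \ldots x[m-1]$. For $0 \leq i < m$, let $\rank_x[i]$ be the number of indices $j$, $0 \leq j < m$, such that $s_j < s_i$ lexicographically. The suffix array $SA_x$ is the inverse of the permutation $\rank_x$.
\end{definition}

\subsection{Notation, Assumptions and Restrictions}

We write $\frange{i}{j} = \{i,\ldots,j\}$, $\srange{i}{j} = \{i,\ldots,j-1\}$ and $x\srange{i}{j} = x[i] \ldots x[j-1]$. The letter $n$ is reserved for the length of the original input, and $m$ for the length of the string in the current recursive call. A string of length $m$ is always over the alphabet $\srange{0}{m}$. It is padded by setting $x[k] = -1$ for $k \geq m$, and $s_m$ is its empty suffix. Machine words have $\Theta(\log n)$ bits, and integer arithmetic on them takes unit time.

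Our only subroutine solves the following problem.

\begin{definition}
A \emph{counting problem} of width $\kappa$ consists of two lists of integer tuples of length $\kappa$, the \emph{keys} and the \emph{queries}. The \emph{answer} to a query is the number of keys, with multiplicity, that are lexicographically strictly smaller than it.
\end{definition}

Sequentially, it is solved by radix sorting the two lists together, with queries ahead of equal keys, and scanning the result. For $O(m)$ tuples with entries in $\srange{-1}{m}$ this takes time $O(\kappa m)$.

\subsection{Problem Overview}

K\"{a}rkk\"{a}inen, Sanders and Burkhardt \cite{KS,KSB} sort suffixes in linear time by first ranking, recursively, a periodic sample of them taken from a difference cover. In the bulk-synchronous parallel (BSP) model their method has $O(\frac{n}{p})$ local computation and communication and takes $O(\log^2 p)$ supersteps. Pace and Tiskin \cite{PT} reduced the number of supersteps by making the sample sparser at each level of the recursion. They call this \emph{accelerated sampling}, and trace it to a selection algorithm of Tiskin \cite{Tiskin}. Their result is the following theorem, which they state for $n \geq p^{9/2}$.

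\begin{theorem}
\label{thm:main}
Let $n \geq p^4$, and let a string of length $n$ over $\srange{0}{n}$ be distributed in equal blocks among the $p$ processors of a BSP machine. Its suffix array can be constructed deterministically with $O(\frac{n}{p})$ local computation, $O(\frac{n}{p})$ communication and $O(\log\log p)$ supersteps.
\end{theorem}

For bounded $p$, the last bound is to be read as $O(1)$.

The laborious part of the proof in \cite{PT} is the passage from the sample to all the suffixes. Two suffixes can be compared by shifting both into the sample, but the shift depends on the pair. There is therefore no single key to radix sort by, and comparison sorting would lose a logarithmic factor. Pace and Tiskin sort each residue class of positions, then group all suffixes by a prefix, and then merge the classes within each group. The merge has three cases, according to the number of processors that a group occupies, and the last case is a further sample sort on a subset of the processors.

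Later work uses models in which local computation is free. Golan and Kraus \cite{GK} adapt the recursion to the congested clique, by means of a general algorithm for sorting large objects. Charalampopoulos, Gorbachev, Kociumaka and Pissis \cite[Section 2]{CGKP} give a concise account of the recursion, in which the suffixes are sorted directly by the pair-dependent comparison. They go on to obtain far fewer rounds in the massively parallel computation model, using string synchronising sets: $O(\alpha(n))$ rounds with linear total space, where $\alpha$ is the inverse Ackermann function, or $O(1)$ rounds with $O(n \log^* n)$ total space. They leave the work complexity open. These results do not supply the computation bound of Theorem~\ref{thm:main}.

Our proof avoids the pair-dependent comparison by \emph{fixing the shift first}. For a suitable cover, each ordered pair of positions is assigned to exactly one shift, and for a fixed shift there is an ordinary integer key. We count, separately for each shift, how many suffixes are smaller than a given one, and add up the counts. This sum, equation \eqref{eq:sum} below, replaces the sorting by classes, the grouping and all the cases of the merge. Each of its terms comes from a counting problem, just as the recursive string does. Nothing beyond radix sorting is assumed; in particular, we need neither the small difference covers of \cite{CL} used in \cite{PT} nor a separate sequential suffix sorting algorithm.

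The other ingredients are known, and are proved here for completeness. The recursive string is that of \cite{KSB}, the acceleration is that of \cite{PT}, and our parallel counting routine is sorting by regular sampling \cite{SS,CD}. Obtaining a rank as a sum of partial ranks is the old idea of enumeration sorting, used in parallel by Preparata \cite{Preparata}. The contribution is its application to the shifts of a difference cover, which we have not found in earlier work.

\subsection{Paper Structure}

Section~\ref{sec:DiffCov} defines the sample. Section~\ref{sec:SeqAlg} gives the recursion and proves it correct. Section~\ref{sec:BSP} recalls the BSP model, and Section~\ref{sec:ParAlg} implements the recursion in it and proves Theorem~\ref{thm:main}. Section~\ref{sec:Conc} concludes.

\section{Difference Covers}
\label{sec:DiffCov}

Given an integer $t \geq 2$, let $v = t^2$ and
\[
A = \{ i \geq 0 \mid i \bmod v < t \}, \qquad B = \{ i \geq 0 \mid i \bmod t = 0 \}.
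\]
Both sets have period $v$. The residues of $A \cup B$ form a standard difference cover modulo $v$ (see e.g.\ \cite{EGG}). We keep its two halves apart, because the shift then becomes unique.

\begin{lemma}
\label{lem:cover}
For all $i, j \geq 0$ there is exactly one $l \in \srange{0}{v}$ with $i + l \in A$ and $j + l \in B$.
\end{lemma}

\begin{proof}
The first condition says that $l$ is congruent modulo $v$ to one of the $t$ consecutive integers $-i, \ldots, -i+t-1$. Since $t$ divides $v$, exactly one of these $t$ choices has $l \equiv -j \pmod t$. \qed
\end{proof}

The \emph{sample} of a string of length $m \geq v$ is $C = (A \cup B) \cap \frange{0}{m}$; note that it may contain the index $m$. It meets $2t-1$ residue classes modulo $v$, so
\begin{equation}
\label{eq:size}
|C| \leq (2t-1)\left(\frac{m}{v} + 1\right) \leq \frac{4m}{t}.
\end{equation}

\section{Sequential Algorithm}
\label{sec:SeqAlg}

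The algorithm computes $\rank_x$. Its parameter $t$ may be chosen afresh in every recursive call.

\algo{1}{Suffix Ranking by Counting}
\field{Parameters} integer $t \geq 8$, with $v = t^2 \leq m$ unless $m < 64$

\field{Input} string $x$ of length $m$ over $\srange{0}{m}$

\field{Output} array $\rank_x$

\field{Description}

\step{Recursion base}
If $m < 64$, rank the suffixes directly.

\step{Step 1 - Name the sample}
Solve one counting problem to obtain, for all $i \in C$,
\[
\name(i) = \bigl|\{ j \in C \mid x\srange{j}{j+v} < x\srange{i}{i+v} \}\bigr| .
\]
Names compare in the same way as the substrings they stand for. List $C$ in increasing order of the pair $(i \bmod v,\, i)$, and let $\varphi(i) \in \srange{0}{|C|}$ be the position of $i$ in this list. Define the string $y$ of length $|C|$ over $\srange{0}{|C|}$ by $y[\varphi(i)] = \name(i)$.

\step{Step 2 - Rank the sample}
Compute $\rank_y$ recursively. Set $r(i) = \rank_y[\varphi(i)]$ for $i \in C$, and $r(i) = -1$ for $i > m$.

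\step{Step 3 - Count and add}
For each $l \in \srange{0}{v}$, let
\[
A_l = \{ i \in \srange{0}{m} \mid i + l \in A \}, \qquad
B_l = \{ j \in \srange{0}{m} \mid j + l \in B \},
\]
and for $i \in A_l \cup B_l$ form the tuple $K_l(i) = (x[i], \ldots, x[i+l-1], r(i+l))$. Solve one counting problem for each $l$ to obtain
\[
c_l(i) = \bigl|\{ j \in B_l \mid K_l(j) < K_l(i) \}\bigr| \qquad (i \in A_l).
\]
Return
\begin{equation}
\label{eq:sum}
\rank_x[i] = \sum_{l \,:\, i \in A_l} c_l(i).
\end{equation}
\hfill$\square$

\begin{lemma}
\label{lem:correct}
Algorithm 1 is correct for any admissible choice of the parameters.
\end{lemma}

\begin{proof}
By \eqref{eq:size} we have $|y| \leq \frac{m}{2}$, so by induction Step 2 computes $\rank_y$ correctly.

For distinct $i, j \in \frange{0}{m}$, let $d$ be the least offset with $x[i+d] \neq x[j+d]$. This mismatch decides the order of $s_i$ and $s_j$. It occurs no later than the point where the shorter suffix reaches the padding, so
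\begin{equation}
\label{eq:mismatch}
i + d \leq m \quad\text{and}\quad j + d \leq m .
\end{equation}

\emph{(a) For distinct $i, j \in C$, we have $r(j) < r(i)$ if and only if $s_j < s_i$.}
Let $u = \lfloor d/v \rfloor$. For $w \in \frange{0}{u}$, the index $i + wv$ lies in $C$ by periodicity and \eqref{eq:mismatch}, and $\varphi(i + wv) = \varphi(i) + w$. The same holds for $j$. Hence the suffixes of $y$ at $\varphi(i)$ and $\varphi(j)$ begin with
\[
\name(i), \name(i+v), \ldots, \name(i+uv)
\quad\text{and}\quad
\name(j), \name(j+v), \ldots, \name(j+uv).
\]
These sequences agree except in their last terms, which compare as $x[i+d]$ and $x[j+d]$ do.

\emph{(b) For $i \in A_l$ and $j \in B_l$, we have $K_l(j) < K_l(i)$ if and only if $s_j < s_i$.}
If $i = j$, neither inequality holds, so let $i \neq j$. If $d < l$, the same mismatch decides both comparisons. If $d \geq l$, the tuples agree in their first $l$ entries, and $s_i, s_j$ compare as $s_{i+l}, s_{j+l}$ do. By \eqref{eq:mismatch}, both $i+l$ and $j+l$ lie in $C$, so (a) applies to the last entries.

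By (b), the sum in \eqref{eq:sum} counts the pairs $(j,l)$ with $s_j < s_i$, $i \in A_l$ and $j \in B_l$. By Lemma~\ref{lem:cover}, each $j \in \srange{0}{m}$ with $s_j < s_i$ occurs in exactly one such pair. \qed
\end{proof}

Table~\ref{tbl:example} illustrates the sum. Apart from its recursive call, Algorithm 1 forms and solves $v+1$ counting problems, each of width at most $v$ and with $O(m)$ tuples, in total time $O(v^2 m)$. With $t = 8$ throughout, the length at least halves in every call, and the whole algorithm runs in time $O(m)$.

\begin{table}[t]
\centering
\caption{The sum \eqref{eq:sum} for the string \textit{banana}. For illustration we take $t = 2$; the bound $t \geq 8$ serves only to shorten the recursive string. A dash means that $i \notin A_l$.}
\label{tbl:example}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{r|cccccc|l}
$i$ & 0 & 1 & 2 & 3 & 4 & 5 & \\
$x[i]$ & $b$ & $a$ & $n$ & $a$ & $n$ & $a$ & \\
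\hline
$c_0(i)$ & 0 & 0 & -- & -- & 1 & 0 & $B_0 = \{0,2,4\}$\\
$c_1(i)$ & 3 & -- & -- & 1 & 3 & -- & $B_1 = \{1,3,5\}$\\
$c_2(i)$ & -- & -- & 2 & 0 & -- & -- & $B_2 = \{0,2,4\}$\\
$c_3(i)$ & -- & 2 & 3 & -- & -- & 0 & $B_3 = \{1,3,5\}$\\
\hline
$\rank_x[i]$ & 3 & 2 & 5 & 1 & 4 & 0 & \\
\end{tabular}
\end{table}

\section{BSP Model}
\label{sec:BSP}

A BSP machine \cite{Valiant} has $p$ processors with private memories, numbered $0, \ldots, p-1$. It runs in \emph{supersteps}, separated by barrier synchronisations. During a superstep the processors compute and send messages, which become available in the next superstep. The \emph{local computation} of a superstep is the largest number of operations performed by one processor. Its \emph{communication} is the largest number of words sent by one processor plus the largest number received by one processor. Both quantities are summed over the supersteps, and we say that an algorithm has \emph{cost} $O(T)$ if both sums are $O(T)$.

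Independent computations can be run side by side, with each message labelled by the computation it belongs to. Their costs then add up, while their supersteps are shared.

An array of length $m$ is \emph{block distributed} if processor $\lfloor ip/m \rfloor$ owns index $i$. Any other way of rounding the block boundaries can be converted to this one in a single superstep, at a cost proportional to the block length.

\section{BSP Algorithm}
\label{sec:ParAlg}

Throughout this section $n \geq p^4$, so that
\begin{equation}
\label{eq:slack}
p^2 \leq \sqrt{n} \leq \frac{n}{p^2}.
\end{equation}
We also assume $p \geq 16$. For smaller $p$, one processor can collect the input and run Algorithm 1 within the bounds of Theorem~\ref{thm:main}.

Counting problems are solved by regular sampling \cite{SS}, with radix sorting as the local sort \cite{CD}.

\algo{2}{Parallel Counting}
\field{Parameters} width $\kappa \geq 1$; bound $M$ with $\frac{n}{p^2} \leq M \leq n$

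\field{Input} keys and queries with entries in $\srange{-1}{n}$, at most $M$ tuples on each processor

\field{Output} the answer to each query, on the processor that supplied it

\field{Description}

Append to every tuple a flag, $0$ for a query and $1$ for a key, followed by its processor number and local index. The tuples are now distinct, and the answer to a query is the number of keys that precede it. Let $h = \lceil M/p \rceil$.
\begin{enumerate}
\item Each processor sorts its tuples, marks every $h$-th one, and sends its at most $p$ marked tuples to all processors.
\item Each processor sorts the marked tuples. Cutting the order just after the marked tuples numbered $p, 2p, \ldots, (p-1)p$, as far as these exist, gives at most $p$ intervals, each with at most $p$ marked tuples. By a scan of its sorted list, each processor sends its tuples in interval $\pi$ to processor $\pi$.
\item Each processor sorts the tuples it has received, and tells all processors how many of them are keys.
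\item Each processor adds up the numbers of keys in earlier intervals, answers the queries in its own interval by a scan, and sends the answers back. \hfill$\square$
\end{enumerate}

\begin{lemma}
\label{lem:count}
Algorithm 2 has cost $O(\kappa M)$ and takes $O(1)$ supersteps.
\end{lemma}

\begin{proof}
There are at most $p^2 \leq M$ marked tuples. A processor with $a$ marked tuples in an interval has fewer than $(a+1)h$ tuples in that interval. Summing over the processors, an interval contains fewer than $2ph \leq 4M$ tuples. So every processor sends, receives, sorts and scans $O(M)$ tuples. After adding $1$ to each entry, we can write it as two digits in base $\lfloor\sqrt{n}\rfloor + 1$. By \eqref{eq:slack} this base is $O(M)$, so each local radix sort takes time $O(\kappa M)$. \qed
\end{proof}

The parallel algorithm is Algorithm 1, with $t$ determined by how far the string has already shrunk.

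\algo{3}{Parallel Suffix Ranking}
\field{Parameters} length $n \geq p^4$ of the original input, the same in all calls

\field{Input} block distributed string $x$ of length $m \leq n$ over $\srange{0}{m}$

\field{Output} block distributed array $\rank_x$

\field{Description}

\step{Recursion base}
If $m \leq \frac{n}{p}$, processor $0$ collects $x$, runs Algorithm 1 with $t = 8$ throughout, and distributes the result.

\step{Step 0 - Choose the sample}
Let $\rho = \frac{n}{m}$, $t = \lceil 8\rho^{1/8} \rceil$ and $v = t^2$. Since $1 \leq \rho < p$ and $p \geq 16$, we have $t \leq 9\rho^{1/8}$ and
\[
v \leq 81 p^{1/4} \leq p^2 \leq \frac{n}{p^2} < \frac{m}{p}.
\]
Thus $t$ is admissible in Algorithm 1, and every block has at least $v$ indices. The extra index $m$ is given to the last processor. Each processor tabulates the sizes of the residue classes of $C$ and their prefix sums, after which it can evaluate $\varphi$ in constant time.

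\step{Step 1 - Name the sample}
Each processor copies the first $v$ characters of the next block, if there is one, and forms $x\srange{i}{i+v}$ for its own indices $i \in C$. Algorithm 2 computes the names, and $\name(i)$ is sent to the owner of index $\varphi(i)$ of $y$.

\step{Step 2 - Rank the sample}
Algorithm 3 is called on $y$, and $r(i) = \rank_y[\varphi(i)]$ is sent back to the owner of $i$.

\step{Step 3 - Count and add}
Each processor copies the values of $r$ at the sample indices among the first $v$ indices of the next block, if there is one, and forms the tuples $K_l(i)$ for its own indices $i$. The $v$ counting problems are solved by $v$ copies of Algorithm 2 running side by side. Each processor then evaluates \eqref{eq:sum} for its own indices. \hfill$\square$

\subsection{Algorithmic Analysis}

\begin{proof}[of Theorem~\ref{thm:main}]
Run Algorithm 3 on the input, and then send each index $i$ to the owner of position $\rank_x[i]$. By Lemma~\ref{lem:correct} this produces $SA_x$. The final exchange and the recursion base each have cost $O(\frac{n}{p})$ and take $O(1)$ supersteps.

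Consider any other level of the recursion. A processor owns at most $\frac{2m}{p}$ indices, and each index contributes at most one key and one query to each of the $v+1$ counting problems. As $\frac{n}{p} < m \leq n$, Lemma~\ref{lem:count} applies with $M = \frac{4m}{p}$ and $\kappa \leq v$. Forming the tuples and adding the counts takes time $O(v^2 \frac{m}{p})$, and the exchanges outside Algorithm 2 move $O(\frac{m}{p})$ words per processor. The level therefore takes $O(1)$ supersteps, and has cost
\[
O\left(v^2 \, \frac{m}{p}\right) = O\left(\rho^{1/2} \, \frac{m}{p}\right) = O\left(\rho^{-1/2} \, \frac{n}{p}\right).
\]

Let $\rho_k$ be the value of $\frac{n}{m}$ at level $k$. Then $\rho_0 = 1$, and \eqref{eq:size} gives
\[
\rho_{k+1} \geq \frac{t}{4} \, \rho_k \geq 2\rho_k^{9/8}.
\]
The factor $2$ gives $\rho_k \geq 2^k$, so the total cost is $O(\frac{n}{p} \sum_{k} 2^{-k/2}) = O(\frac{n}{p})$. The exponent gives $\log_2 \rho_{k+1} \geq (9/8)^k$. The recursion stops as soon as $\rho_k \geq p$, so there are $O(\log\log p)$ levels, and hence $O(\log\log p)$ supersteps. \qed
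\end{proof}

\section{Conclusion}
\label{sec:Conc}

We have proved the bounds of Pace and Tiskin, for $n \geq p^4$ and the alphabet $\srange{0}{n}$, by reducing suffix sorting to counting problems on integer tuples. Our bound for one level has a factor $v^2$ where theirs has a factor $v$. Accelerated sampling absorbs any fixed power of $v$, and this is what allows the merge to be traded for a sum. The price is paid in the constant factors, and we make no claim of practical speed.

The question raised in \cite{PT}, whether $O(1)$ supersteps suffice with $O(\frac{n}{p})$ local computation and communication, is not settled here.

\end{document}
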